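# Sharp Worst-Case Rates of Convergence for the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In a free-responding experiment an animal responds whenever it likes, and some of its responses are rewarded. Norman (1964, 1966) described the animal by the distribution of its next interresponse time (IRT). Nonreinforcement moves this distribution a fraction $\theta_0$ of the way toward a fixed distribution $F_0$. Reinforcement moves it a larger fraction $\theta_1$ of the way toward a mixture, which gives weight $1-\alpha$ to a fixed $F_1$ and weight $\alpha$ to IRTs resembling the one just rewarded.

The main result of Norman (1964), Theorem 3 as corrected in the errata, is that this process forgets its initial state whenever $F_0$ and $F_1$ overlap. The error bound has the form $Ch^{\sqrt n}$ and does not depend on the schedule of reinforcement.

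Geometric convergence for processes of this kind has since become standard; see Norman (1968, 1972), Bressaud, Fernández and Galves (1999), and Kapica and Ślęczka (2011). The usual coupling proof waits for two copies of the process to agree on a long run of trials. As we recall in Chapter II, it gives an error $2e^{-n/T}$ with
$$T\le \exp\{(\pi^2/6+o(1))/\theta_0\}.$$
Norman's fits give $\theta_0/\theta_1<10^{-3}$, so the dependence on $\theta_0$ matters. We know of no earlier result that determines it.

We find the asymptotics of the best $T$ valid for all schedules, the error being measured in total variation over the whole future of the process. Suppose for this summary that $dF_1/dF_0$ exists and is bounded. If $\theta_0\to0$ with $\theta_1/\theta_0>1$ fixed, then
$$T\asymp\theta_0^{-1}\log(1/\theta_0),\qquad T\asymp\theta_0^{-3/2},\qquad\text{or}\qquad T=e^{(S+o(1))/\theta_0},$$
according as $\alpha\theta_1$ is less than, equal to, or greater than $\theta_0$. The constant $S$ is an explicit integral. If instead $\theta_1/\theta_0\to\infty$, the constant is the dilogarithm $\mathrm{Li}_2(\alpha)$. Except in the critical case, the theorem needs only Norman's overlap hypothesis, with a modified $\alpha$.

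The lower bounds are extinction estimates for a two-operator Bush–Mosteller chain. The same three regimes are familiar for the logistic process (Andersson and Djehiche, 1998; Doering, Sargsyan and Sander, 2005; Foxall, 2018), and our arguments for them are standard. The main work is to show that no schedule is slower. The difficulty is that the mean motion is a selection–mutation equation like that of Kingman (1978), and need not have a spectral gap (see Cloez and Gabriel, 2022).

## CHAPTER I

### Assumptions of the Model

Fix probability measures $F_0,F_1$ on $[0,\infty)$ and numbers $0\le\alpha<1$ and $0<\theta_0<\theta_1<1$. Let $L$ be a Markov kernel on $[0,\infty)$, and let the *schedule* $u:[0,\infty)\to[0,1]$ be a Borel function. Put
$$K_0(t,\cdot)=F_0,\qquad K_1(t,\cdot)=(1-\alpha)F_1+\alpha L(t,\cdot).$$
The state after $n$ responses is a probability measure $\mu_n$. Given the past, the IRT $t_n$ has law $\mu_{n-1}$. It is reinforced ($k_n=1$) with probability $u(t_n)$, and otherwise $k_n=0$. Then
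$$\mu_n=(1-\theta_{k_n})\mu_{n-1}+\theta_{k_n}K_{k_n}(t_n,\cdot).\tag{1}$$

We assume throughout that $F_0$ and $F_1$ are not mutually singular. Let $s_*<1$ be the mass of the part of $F_1$ singular to $F_0$, and set
$$\theta=\theta_0,\qquad \kappa=\theta_1/\theta_0,\qquad \alpha_*=\alpha+(1-\alpha)s_*.$$
Norman's choice is an exponential $F_0$ and a gamma $F_1$ with shape at least one and a larger rate. In that case $\alpha_*=\alpha$ and $dF_1/dF_0$ is bounded.

We write $\eta f=\int f\,d\eta$, $|\eta|$ for the variation measure of $\eta$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A prime denotes the value after one more step. In terms of the kernel
$$Q=(1-u)F_0+\kappa uK_1,\qquad q=Q1=1+(\kappa-1)u,$$
equation (1) gives
$$E\mu'=\mu+\theta\{\mu Q-(\mu q)\mu\}.\tag{2}$$

It will be useful to divide the state into an *old* part and a *new* part. To draw an IRT, choose a part with probability equal to its mass and sample from that part, normalized. The term $\theta_1\alpha L(t_n,\cdot)$ in (1) receives the label of the part chosen. The multiples of $F_0$ and $F_1$ are always new.

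## CHAPTER II

### Ergodicity

We seek a stationary law $\Pi$ and limits $I^{(m_1,\dots,m_r)}$, not depending on $\mu_0$, such that
$$\big\|\mathrm{law}\big((t_j,k_j)_{j>n}\big)-\Pi\big\|\le2e^{-n/T},\tag{3}$$
$$\Big|E\prod_{i=1}^r\mu_n([0,x_i])^{m_i}-I^{(m_1,\dots,m_r)}(x_1,\dots,x_r)\Big|\le2\Big(\sum_i m_i\Big)e^{-n/T}.\tag{4}$$
Here the $m_i$ are positive integers, and the left side of (4) is the quantity in Norman's theorem. From now on $T$ is the least number for which (3) and (4) hold for all $u,L,\mu_0,n$ and all $x_i,m_i$.

**The basic coupling.** For two states put $\Delta=\mu-\nu$ and $D=|\Delta|u$. Call a step *matched* if both copies are unreinforced, or if both are reinforced after the same IRT. A matched step multiplies $\Delta$ by $1-\theta_k$.

Let the common reinforced IRT have subprobability law $u\cdot(\mu\wedge\nu)$. Let both copies be unreinforced with probability $1-\max(\mu u,\nu u)$. On the remaining event, place reinforced IRTs with subprobability laws $u\cdot\Delta^+$ and $u\cdot\Delta^-$ so that they occur together as often as possible. Draw unreinforced IRTs from their conditional laws.

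The two reinforcement indicators then differ with probability $|\Delta u|$. The step is unmatched with probability at most $d=\min(D,\|\mu-\nu\|)$. Hence
$$P(\text{all steps are matched})\ge\prod_{j\ge0}\{1-d(1-\theta)^j\},\tag{5}$$
and the product is at least $e^{-2d/\theta}$ if $d\le1/2$.

The next lemma uses the truncated metric of Hairer, Mattingly and Scheutzow (2011).¹

**Lemma 1.** *Let $\ell=\lceil\theta^{-1}\log(8/\theta)\rceil$. Suppose that for all $u,L$ and any two initial states there is a coupling under which steps $N+1,\dots,N+\ell$ are all matched with probability at least $\delta>0$. Then the limits in (3) and (4) exist, and $T\le2(N+\ell)/\delta$.*

*Proof.* Put $\rho=\min(1,4\|\mu-\nu\|/\theta)$. If $\rho=1$, the given coupling makes the expectation of $\rho$ after $N+\ell$ steps at most $1-\delta/2$.

If $\rho<1$, couple the pairs $(t,k)$ maximally at each step. They ever disagree with probability at most $\|\mu-\nu\|/\theta=\rho/4$. If they do not disagree, $\rho$ is divided by at least four in $N+\ell$ steps.

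Thus $E\rho\le(1-\delta/2)^j$ after $j$ blocks. Use maximal coupling from then on. Both the probability of a later disagreement and the expected distance between the states at any later time are at most $E\rho$.

Now compare the initial state $\mu_0$ with the random initial state $\mu_m$. The laws in (3) form a Cauchy sequence. So do the moments in (4), since the product has Lipschitz constant $\sum m_i$. The same comparison shows that the limits do not depend on $\mu_0$, and the limiting law is shift invariant. Letting $m\to\infty$ gives the bounds. Q.E.D.

To state the theorem, put
$$\Lambda(p,z)=pe^{-\kappa(\alpha_*-p)z}+(1-p)e^{pz},\qquad p_*=\frac{\alpha_*\kappa-1}{\kappa-1}.$$
For $0<p\le1$ the function $\Lambda(p,\cdot)$ is strictly convex. At zero it has value $1$ and slope $(\kappa-1)p(p-p_*)$. For $0<p<p_*$ let $\xi(p)$ be the positive root of $\Lambda(p,z)=1$, and put $\xi(p)=0$ for $p\ge p_*$. This function is continuous in $p>0$ and in $\alpha_*$, and $\xi(p)<-p^{-1}\log(1-p)$. Define
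$$S=\int_0^1\xi(p)\,dp,\qquad \mathrm{Li}_2(a)=\int_0^a\frac{-\log(1-p)}p\,dp.$$
Then $S$ is continuous in $\alpha_*$. If $\alpha_*\kappa>1$, then $0<S<\mathrm{Li}_2(\alpha_*)<\pi^2/6$.

**Theorem.** *If $F_0$ and $F_1$ are not mutually singular, the limits in (3) and (4) exist and $T<\infty$. Fix $F_0,F_1,\alpha$ and let $\theta\to0$.*

*(a) If $\kappa$ is fixed and $\alpha_*\kappa<1$, then $T\asymp\theta^{-1}\log(1/\theta)$.*

*(b) If $\alpha_*\kappa=1$ and the absolutely continuous part of $F_1$ has bounded density with respect to $F_0$, then $T\asymp\theta^{-3/2}$.*

*(c) If $\kappa$ is fixed and $\alpha_*\kappa>1$, then $\theta\log T\to S$.*

*(d) If $\kappa\to\infty$ and $\alpha_*>0$, then $\theta\log T\to\mathrm{Li}_2(\alpha_*)$. This includes the case of fixed $\theta_1$.*

*When $F_1\ll F_0$, these statements remain true if $u$ ranges only over the schedules $1_{[x,\infty)}$ and $L$ is any one kernel satisfying*
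$$L(t,[0,x])\to0\quad\text{as }t\to\infty,\text{ for every }x.\tag{6}$$

Norman's scale kernels $L(t,[0,x])=G(x/t)$ satisfy (6). The schedules $1_{[x,\infty)}$ are those that differentially reinforce low rates of responding. Thus these ordinary laboratory schedules already attain the worst case.²

We begin the proof with a reduction. For large $j$, keep $(1-\alpha)(F_1\wedge jF_0)$ as the fixed component of $K_1$ and absorb the remainder into the kernel. This rewrites the same process with new $F_1,L,\alpha$. The new $\alpha$ decreases to $\alpha_*$ as $j\to\infty$, and equals $\alpha_*$ for large $j$ under the density hypothesis of (b). Since $S$ and $\mathrm{Li}_2$ are continuous, it suffices to prove the upper bounds when
$$F_0\ge\beta F_1,\qquad 0<\beta\le\min(1-\alpha,1/2),\qquad\alpha_*=\alpha.\tag{7}$$

Under (7) we have $K_k\ge\beta F_1$, so
$$\mu_n\ge(\beta/2)F_1\qquad\text{for }n\ge1/\theta.\tag{8}$$
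Also $\|\mu_1-\nu_1\|\le1-\beta\theta$. Lemma 1 and (5) now give $T<\infty$ and $\limsup\theta\log T\le\mathrm{Li}_2(1)=\pi^2/6$. This is the classical bound.

To improve it we shall change the law of a coupling, in the spirit of Hairer (2002) and Kulik and Scheutzow (2018). If $P^*$ has relative entropy $\mathcal H$ with respect to $P$, then $\mathcal H\ge P^*(A)\log(1/P(A))-\log2$. Therefore
$$P^*(A)\ge\tfrac12\quad\text{implies}\quad P(A)\ge\tfrac14e^{-2\mathcal H}.\tag{9}$$
For laws of paths, $\mathcal H$ is the $P^*$-expected sum of the one-step relative entropies. Each of these is at most the corresponding chi-square divergence.

## CHAPTER III

### Lower Bounds; Schedules that Reinforce Low Rates

Consider the chain with $p_0=1$ and
$$p'=\begin{cases}(1-\theta_1)p+\theta_1\alpha_*&\text{with probability }p\quad(\text{a success}),\\(1-\theta)p&\text{otherwise.}\end{cases}$$
We claim that
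$$P(\text{there is a success after step }n)\le4e^{-n/T}.\tag{10}$$

If $s_*>0$, choose $A$ with $F_0(A)=0$ and $F_1(A)=s_*$. Take $u=1_A$ and $L(t,\cdot)=\delta_t$. When $\mu_0(A)=1$, the process $\mu_n(A)$ is the chain above. When $\mu_0=F_0$, no response is reinforced. Applying (3) to both initial states gives (10).

If $s_*=0$, take any $L$ satisfying (6), and call $\mu_0$ old. By induction, during the first $m$ steps the subprobability laws of old and new IRTs are bounded respectively by
$$C_m\sum_{j\le m}\mu_0L^j\qquad\text{and}\qquad C_m\sum_{j\le m}(F_0+F_1)L^j,$$
whatever the schedule. Property (6) passes to the powers of $L$. Take $u=1_{[x,\infty)}$ with $x$ large, and then take $\mu_0$ far to the right. With probability arbitrarily near one, exactly the old IRTs are reinforced during these steps, so the old mass follows the chain above. From the initial state $F_0$, with probability near one, nothing is reinforced. Apply (3) and let $m\to\infty$ to obtain (10).

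From $p$, the probability of never succeeding is at most $e^{-p/\theta}$. Hence, for small $\theta$,
$$P(p_n\ge\sqrt\theta)\ge\tfrac12\quad\text{implies}\quad T\ge n/3.\tag{11}$$

**(i) Case (a).** We have $p_n\ge(1-\kappa\theta)^n$. Thus (11) applies with $n$ a small multiple of $\theta^{-1}\log(1/\theta)$.

**(ii) Case (b).** Here $E(p'-p)=-(\kappa-1)\theta p^2$ and $E(p'-p)^2\le C\theta^2p$. For $p\ge\sqrt\theta$, the identity
$$\frac1{p'}=\frac1p-\frac{p'-p}{p^2}+\frac{(p'-p)^2}{p^2p'}$$
gives $E(1/p')\le1/p+C\theta$. By optional stopping, the chain falls below $\sqrt\theta$ within $n$ steps with probability at most $\sqrt\theta(1+C\theta n)$. Thus (11) applies with $n$ a small multiple of $\theta^{-3/2}$.

**(iii) Cases (c) and (d).** In case (c), fix a small $\varepsilon>0$. Put $V(p)=(1-\varepsilon)\int_0^p\xi$ and $f=e^{-V/\theta}$. Uniformly on $[\varepsilon,p_*-\varepsilon]$,
$$Ef(p')/f(p)\to\Lambda(p,(1-\varepsilon)\xi(p))<1.$$
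If $p>p_*-\varepsilon$, then $p'\ge p_*-2\varepsilon$ for small $\theta$. Stopping at the first passage below $\varepsilon$ gives
$$P\Big(\min_{j\le n}p_j<\varepsilon\Big)\le(n+1)\,f(p_*-2\varepsilon)/f(\varepsilon).$$
Use (11) and let $\varepsilon\to0$. The result is $\liminf\theta\log T\ge S$.

In case (d), repeat this argument with $\alpha_*$ in place of $p_*$ and $-p^{-1}\log(1-p)1_{\{p<\alpha_*\}}$ in place of $\xi$. On $[\varepsilon,\alpha_*-\varepsilon]$ a success multiplies $f$ by at most $e^{-c_\varepsilon\kappa}$, which tends to zero. Hence $Ef(p')/f(p)\to(1-p)^\varepsilon<1$ uniformly there, and the rest is unchanged.

## CHAPTER IV

### Upper Bounds when $\alpha\theta_1\le\theta_0$

Assume (7) and put $R=\alpha\kappa\le1$. Constants $c,C>0$ depend only on $\alpha,\beta,\kappa$, and $\theta$ is small. A large constant $M\ge2$ will be fixed at the end of Section (iv). The constants $c,C$ used before that point do not depend on it.

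We use the basic coupling and write $\mathcal Af=\theta^{-1}(Ef'-f)$. We shall repeatedly use the following consequence of optional stopping. If $f\ge0$ and $\mathcal Af\le-a$ before a stopping time, then the mean of that time is at most $Ef_0/(a\theta)$.

**(i) The time scale.** Write $Q=bF_1+B$, where
$$b=\beta(1-u)+\kappa(1-\alpha)u,\qquad B=(1-u)(F_0-\beta F_1)+RuL.$$
Then $\beta\le b\le\kappa$ and $B1\le r:=\max(1-\beta,R)$. For $z>r$ put $h_z=(z-B)^{-1}b$. The number $F_1h_z$ is continuous and strictly decreasing in $z$. Let $\lambda$ be the least $z\ge r+M\sqrt\theta$ with $F_1h_z\le1$, and set
$$h=h_\lambda,\qquad\gamma=\lambda-r,\qquad n_1=\lceil1/(\gamma\theta)\rceil.$$

Since $1\le b+B1\le\kappa$, we have $h_\kappa\le1$, and also $h_1\ge1$ if $r<1$. Hence $1\le\lambda\le\kappa$ and $\lambda-1\le\gamma\le\lambda-R$. Moreover $Qh=\lambda h-(1-F_1h)b\le\lambda h$. At least one of the following holds:

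- **(E)** $F_1h=1$, so that $Qh=\lambda h$.
- **(N)** $R=1$ and $\gamma=M\sqrt\theta$.

In either case
$$\beta/\kappa\le h\le\kappa/\gamma,\qquad\gamma h\le C(u+\gamma),\qquad F_0u+F_1u\le C\gamma.\tag{12}$$
The first assertion follows from the Neumann series. The others are immediate if $\lambda\ge(1+\kappa)/2$, since then $\gamma\ge c$. Otherwise use
$$\lambda h\ge(1-u)F_0h+\kappa u\inf h.$$
Taking the infimum, and using $\lambda<\kappa$, gives $F_0h\le\lambda\inf h\le\lambda$. Integrating the displayed inequality against $F_0$ then gives $(\kappa/\lambda-1)F_0u\le\lambda-1$. Finally, $F_1u\le F_0u/\beta$ and $\lambda h=b+Bh\le\kappa+F_0h+u\sup h$. This proves (12).

Let $k,\tilde k$ be the two reinforcement indicators. Let $\chi=k+\tilde k$ on an unmatched step and $\chi=0$ on a matched step, so that $E\chi=D$. Subtracting the two versions of (1) and using (12), we get
$$D'\le(1-\theta_k)D+R\theta\chi+C\theta(\nu u+\gamma)1_{\{k\ne\tilde k\}}.\tag{13}$$
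Consequently
$$\mathcal AD\le-(\mu q-R)D+C(\nu u+\gamma)|\Delta u|.\tag{14}$$

Our first aim is to find a stopping time at which, for a constant $A$,
$$D\le A\theta/\gamma\qquad\text{and}\qquad\nu h\le A.\tag{15}$$

**(ii) An initial descent.** By (2) and Jensen's inequality,
$$\mathcal A(\mu h)\le(\lambda-\mu q)\mu h,\qquad\mathcal A\log\mu h\le\lambda-\mu q\le\gamma-(\kappa-1)\mu u.\tag{16}$$
By (12), $\mu u\ge\gamma(c\,\mu h-1)$. Thus $a_n=E\mu_nh$ satisfies $a_{n+1}\le a_n\{1+\gamma\theta(C-ca_n)\}$. It follows that
$$1/a_{n+1}\ge(1-C\gamma\theta)/a_n+c\gamma\theta,$$
so $a_{n_1}\le C$ for every initial state.

Let $\tau_1$ be the first $n\ge n_1$ at which $\mu u+\nu u\le3\gamma/(\kappa-1)$. Between $n_1$ and $\tau_1$ we have $\mathcal A(\log\mu h+\log\nu h)\le-\gamma$. Since $h$ is bounded below, $E\tau_1\le C/(\gamma\theta)$.

At $\tau_1$ we have $D\le C\gamma$ and $\mu h+\nu h\le C$. In case (N) this already gives (15), with $A=CM^2$. In the next two sections we assume (E).

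**(iii) A quadratic form for the mean motion.** Normalize $F_1(\lambda-B)^{-1}$ to a probability measure $\pi$. Then $\pi Q=\lambda\pi$, $\pi\ge cF_1$, and
$$\bar p:=\pi u=(\lambda-1)/(\kappa-1)\le C\gamma.$$
The nonnegative kernel $U=I+\theta(Q-\lambda)$ satisfies $\pi U=\pi$ and $Uh=h$. Put $v_j=U^j(u-\bar p)$ and $c_0=\beta/\kappa$. We claim that
$$|v_j|\le C(u+\gamma)e^{-c_0\gamma\theta j}.\tag{17}$$

To see this, let $U_0=I+\theta(B-\lambda)$, so that $\theta\sum_iU_0^ib=h$. Since $F_1U^iu\le C\pi U^iu=C\bar p$,
$$U^ju=U_0^ju+\theta\sum_{i<j}(U_0^ib)\,F_1U^{j-1-i}u\le U_0^ju+C\gamma h.$$
Also $U_0u\le u+\theta F_0u$, and hence $U_0^ju\le u+C\gamma h$. The sequence $U_0^j1$ decreases, so $\beta\theta n_1U_0^{n_1}1\le h$. Finally, $\bar p\,U^j1\le C\gamma h$. Together these bounds give
$$|v_j|\le C(u+\gamma)\ \text{ for all }j,\qquad|v_{n_1}|\le C\gamma h.$$

The Markov kernel $f\mapsto U(hf)/h$ dominates $c_0\gamma\theta$ times the probability measure $h\cdot F_1$. It therefore contracts oscillations by the factor $1-c_0\gamma\theta$. Since $\pi v_j=0$, the supremum of $|v_j/h|$ is at most the oscillation of $v_j/h$. Applying this from step $n_1$ on proves (17).

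Define a Hilbert seminorm on signed measures, with inner product $\langle\cdot,\cdot\rangle$, by
$$[\eta]^2=\gamma\theta\sum_{j\ge0}e^{c_0\gamma\theta j}(\eta v_j)^2.$$
Shifting the index gives $[\eta U]^2=e^{-c_0\gamma\theta}\{[\eta]^2-\gamma\theta(\eta v_0)^2\}$. From this and (17),
$$[\eta]\le C|\eta|(u+\gamma),\qquad2\langle\eta,\eta(Q-\lambda)\rangle\le-c\gamma\{[\eta]^2+(\eta v_0)^2\}.\tag{18}$$

**(iv) A Lyapunov function.** We first treat one copy. Put
$$e(\mu)=[\mu]+|\mu u-\bar p|,\qquad s=\frac{e(\mu)}{\mu u+\gamma}\le C,\qquad G(\mu)=\log\Big(1+\frac{[\mu]^2}{(\gamma\mu h)^2}\Big).$$
Regard $G$ as a function of the Hilbert vector $\mu$ and the scalar $\gamma\mu h\ge c\gamma$. Its second derivative has norm at most $C/\gamma^2$. By (12) and (18), these arguments move by at most $C\theta$ on a reinforced step and by at most $C\theta(\mu u+\gamma)$ on an unreinforced step. Their mean square displacement is therefore at most $C\theta^2(\mu u+\gamma)$.

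By (2), $\mathcal A\mu=\mu(Q-\lambda)-(\mu q-\lambda)\mu$. The last term does not contribute to the first derivative of $G$, because $G$ is homogeneous of degree zero. The first term leaves $\mu h$ unchanged. Taylor's formula, (18), and $\theta/\gamma^2\le M^{-2}$ give
$$\mathcal AG\le-c\gamma s^2+CM^{-2}\{\gamma+e(\mu)\}.$$

We also have
$$e(\mu)\le C\gamma s+C(\mu u-\bar p).$$
For $\mu u\ge\bar p$ this follows from $e=s(\bar p+\gamma)+s(\mu u-\bar p)$. For $\mu u<\bar p$ it follows, after enlarging the first constant, from $\bar p-\mu u\le e\le C\gamma s$.

By (16), $\mathcal A\log\mu h\le-(\kappa-1)(\mu u-\bar p)$. Given $\varepsilon>0$, use $Cs\le\varepsilon+C_\varepsilon s^2$. We obtain a positive linear combination $\Phi\ge0$ of $G$ and $\log(\kappa\mu h/\beta)$ for which
$$\mathcal A\Phi\le-2e+2\varepsilon\gamma+C_\varepsilon M^{-2}(\gamma+e)\le-e+3\varepsilon\gamma,\tag{19}$$
provided $M$ is large in terms of $\varepsilon$.

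We now treat the pair, and write $\bar e=e(\mu)+e(\nu)$. A matched step changes $D$ by at most $\kappa\theta D$, and an unmatched step changes it by at most $C\theta$. Hence (14) and $|\Delta u|\le D$ give
$$\mathcal AD^2\le-\gamma D^2+C\gamma(\Delta u)^2+C\bar eD^2+C\theta D.$$
By (2),
$$\mathcal A\Delta=\Delta(Q-\lambda)-(\kappa-1)\{(\mu u-\bar p)\Delta+(\Delta u)\nu\}.$$
Since $\Delta v_0=\Delta u$, (18) gives
$$\mathcal A[\Delta]^2\le-c\gamma\{[\Delta]^2+(\Delta u)^2\}+C\bar e\{[\Delta]^2+D^2\}+C\theta\{[\Delta]^2+D\}.$$
Let $\Psi=D^2+A_0[\Delta]^2$, with the constant $A_0$ large enough to absorb the positive $(\Delta u)^2$ term. Since $[\Delta]\le C$, there are constants $c_1,C_1$ such that
$$\mathcal A\Psi\le(-c_1\gamma+C_1\bar e)\Psi+C_1\theta\sqrt\Psi.$$

Put
$$\psi=\gamma\sqrt\Psi/\theta,\qquad V=\log(1+\psi^2)+(C_1+1)\{\Phi(\mu)+\Phi(\nu)\}.$$
Take $\varepsilon=c_1/(24(C_1+1))$, and fix $M$ so that (19) holds. By concavity of the logarithm,
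$$\mathcal AV\le\gamma\Big(\frac{-c_1\psi^2+C_1\psi}{1+\psi^2}+\frac{c_1}4\Big)-\bar e.$$
This is at most $-c_1\gamma/4$ unless both $\psi\le C$ and $\bar e\le C\gamma$. By (12), these two inequalities imply (15).

At $\tau_1$ we have $\Psi\le C\gamma^2$ and $\Phi(\mu)+\Phi(\nu)\le C$, so $V\le C\log(\gamma^2/\theta)$. Thus, in both cases (E) and (N), we reach (15) at a stopping time $\tau_2$ with
$$E\tau_2\le C(\gamma\theta)^{-1}\log(\gamma^2/\theta).\tag{20}$$

**(v) Extinction of the discrepancy.** Restart the clock at $\tau_2$. For $0\le n\le n_1$ put
$$s_n=3+\theta(n_1-n),\qquad\delta_n=3/s_n,\qquad I_n=\theta\sum_{j<n}(\nu_ju+\gamma).$$
For a constant $H$ to be chosen, let $\tau$ be the first $n$ at which $I_n>H$, or $D_n>1/2$, or $n=n_1$.

Define $P^*$ before $\tau$ by multiplying the probabilities of all unmatched outcomes by $1-\delta_n$ and increasing those of the matched outcomes proportionally. The one-step likelihood ratio is at most $1+2\delta_nD_n$. The one-step entropy is at most $2\delta_n^2D_n$.

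By (13),
$$E^*D'\le\{1-\theta\delta_n+C\theta(\nu u+\gamma)\}D.$$
Also $1-\theta\delta_n\le(s_{n+1}/s_n)^3$. Hence $D_ns_n^{-3}e^{-CI_n}$, stopped at $\tau$, is a $P^*$-supermartingale, and
$$E^*\big[D_{n\wedge\tau}\,s_{n\wedge\tau}^{-3}\big]\le C_HD_0s_0^{-3}.\tag{21}$$
Since $s_0\ge1/\gamma$, the total entropy is at most
$$C_HD_0s_0^{-3}\sum_{n<n_1}s_n\le C_HD_0/(\theta s_0)\le C_HA.$$

The variable $\nu'h/\nu h-1+\kappa\theta$ is nonnegative. Applying the likelihood bound to it, and using (16), gives
$$E^*\log(\nu'h/\nu h)\le\theta\{\gamma-(\kappa-1)\nu u+C\delta_nD_n\}.$$
Sum this up to $\tau$ and use (21) and (15). The result is $E^*I_\tau\le C+C_HD_0$. Inequality (21) also gives
$$E^*D_\tau\le C_HD_0,\qquad E^*[D_{n_1};\tau=n_1]\le C_H\theta.$$

Recall that $D_0\le A\sqrt\theta$. Choose $H$ large, then a constant $A_1$ large, and then $\theta$ small. By Markov's inequality, the event $\{\tau=n_1,\ D_{n_1}\le A_1\theta\}$ has $P^*$-probability at least $1/2$. By (9) and (5), with $P$-probability at least $c$ every step after $\tau_2+n_1$ is matched.

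Markov's inequality, (20) and Lemma 1 now give
$$T\le C\{(\gamma\theta)^{-1}\log(\gamma^2/\theta)+\theta^{-1}\log(1/\theta)\}.$$
If $R<1$, then $\gamma\ge1-r>0$, and (a) follows. If $R=1$, put $x=\gamma/\sqrt\theta\ge2$. The first term is $\theta^{-3/2}x^{-1}\log x^2\le\theta^{-3/2}$, and (b) follows.

## CHAPTER V

### The Upper Bound when $\alpha\theta_1>\theta_0$

Assume (7), and fix $\kappa$ and $0<\varepsilon<1/4$. We first remove almost all the old mass, which has probability about $e^{-S/\theta}$ or more. We then bring the two copies together at an arbitrarily small further exponential cost. All estimates are uniform in $u,L$ and the initial states.

For a positive measure $\eta$ put $m_\eta(s)=\eta e^{sQ}1$, and let $m=m_{F_1}$. Then
$$m_\eta\le\dot m_\eta\le\kappa m_\eta,\qquad m_{F_0}\le\kappa m.\tag{22}$$
The first assertion follows from $1\le q\le\kappa$. For the second, the function $g_s=e^{sQ}1-m_{F_0}(s)/\kappa$ satisfies
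$$g_0\ge0,\qquad\dot g=\kappa uK_1g+m_{F_0}-\dot m_{F_0}/\kappa.$$
The inhomogeneous term is nonnegative, so $g_s\ge0$. Now integrate against $F_1$.

**(i) Removing the old mass.** After $\lceil1/\theta\rceil$ steps, use (8) to call $(\beta/2)F_1$ new and the rest old, and restart the clock. The new part $\eta_n$ dominates $(\beta/2)F_1$ from then on.

Use independent uniform variables $\omega_n$ to choose the part, the old part being chosen when $\omega_n$ is at most its mass. Use independent randomness for sampling within the part and for reinforcement. By induction, the old mass is at most $p_n$, where $p_0=1$ and
$$p'=\begin{cases}\max\{(1-\theta_1)p+\theta_1\alpha,\ (1-\theta)p\}&\text{if }\omega\le p,\\(1-\theta)p&\text{otherwise.}\end{cases}$$

Put $f(p)=\exp\{-\theta^{-1}\int_0^p(\xi+\varepsilon)\}$. Uniformly on $[\varepsilon,1]$,
$$Ef(p')/f(p)\to\min\{\Lambda(p,\xi(p)+\varepsilon),\ e^{p(\xi(p)+\varepsilon)}\}>1.$$
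For small $\theta$ the ratio is thus at least $1+c_\varepsilon$. If $\tau$ is the first passage below $\varepsilon$, optional stopping gives
$$e^{-(S+\varepsilon)/\theta}=f(1)\le P(\tau\le n)+(1+c_\varepsilon)^{-n}.$$
Take $n=N_1=\lceil C_\varepsilon/\theta\rceil$ so that the last term is at most $f(1)/2$. After $\tau$, the chain decreases forever with probability at least $e^{-2\varepsilon/\theta}$. Hence, for small $\theta$,
$$P(p_{N_1}\le\varepsilon)\ge e^{-(S+4\varepsilon)/\theta}.$$

This event depends only on the $\omega_n$, so conditioning on it does not bias the sampling within a part. Given all the $\omega_n$ and the past,
$$E\eta'\le\eta+(2\theta/\beta)\eta Q+\kappa\theta(F_0+F_1).$$
Integrate $e^{sQ}1$ against both sides, use (22), and iterate. This gives $E[m_{\eta_{N_1}}(s)\mid\omega]\le C_\varepsilon m(s)$ for every $s$.

Let $J$ be a large integer, independent of $\theta$. Apply Markov's inequality at $s=0,1,\dots,J$ and interpolate by (22). With probability at least $\frac12e^{-(S+4\varepsilon)/\theta}$, the state at step $N_1$ has the form
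$$\eta+Z,\qquad Z\ge0,\quad Z1\le\varepsilon,\quad\eta\ge(\beta/2)F_1,\quad m_\eta\le J^2m\ \text{ on }[0,J].\tag{23}$$

**(ii) A slow change of measure.** We now use a different division of the state. Write it as $(X+Y+Z)/W$, where $X,Y,Z$ are positive measures with masses $x,y,z$ and $W=x+y+z$. Initially $W=1$ and $z\le\varepsilon$.

At each step choose a summand in proportion to its mass, draw $(t,k)$ from it, and add $W\theta_k(1-\theta_k)^{-1}K_k(t,\cdot)$ to that summand. This reproduces (1).

For $0<\delta\le1$, let $P^*$ instead choose $X$ and $Y$ in the ratio $(1+\delta)x:y$, and never choose $Z$. Since $W_n\ge(1-\theta)^{-n}$, the entropy of step $n+1$ is at most $\delta^2+2\varepsilon(1-\theta)^n$. The total over at most $2J/\theta$ steps is at most
$$(2\delta^2J+2\varepsilon)/\theta.\tag{24}$$

The associated differential equation is
$$\frac d{dt}(X,Y)=\frac{x+y+z}{(1+\delta)x+y}\big((1+\delta)XQ,\ YQ\big).\tag{25}$$
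Its solution, in terms of a parameter $s$, is
$$X(s)=X(0)e^{(1+\delta)sQ},\qquad Y(s)=Y(0)e^{sQ},\qquad t(s)=\int_0^s\frac{(1+\delta)x+y}{x+y+z}\le2s.$$

We compare the process with this solution in the Hilbert seminorm
$$\|\eta\|_Q^2=\sum_{j\ge0}(2\kappa)^{-2j}(\eta Q^j1)^2.$$
It satisfies
$$\|\eta\|_Q\le2|\eta|1,\qquad\|\eta Q\|_Q\le2\kappa\|\eta\|_Q,\qquad|\eta1|+|\eta u|\le C\|\eta\|_Q.\tag{26}$$
The last inequality uses $u=(q-1)/(\kappa-1)$. The following argument is that of Kurtz (1970).

**Lemma 2.** *Suppose $(X_0,Y_0)$ is within distance $d_0$, in this seminorm, of a pair of positive measures $(X(0),Y(0))$ with the same masses. Under $P^*$, the expected maximum over $n\le t(J)/\theta$ of the distance between $(X_n,Y_n)$ and the solution of (25) at time $n\theta$ is at most $C_J(d_0+\sqrt\theta)$.*

*Proof.* During this period $3/4\le x+y\le C_J$, both for the process and for the solution. By (26), the right side of (25) is bounded and Lipschitz on pairs of positive measures in this range. The increments of the process have norm at most $C_J\theta$. Their conditional means equal $\theta$ times the right side of (25), up to an error $C_J\theta^2$. By Doob's inequality in Hilbert space, the expected maximum of the martingale part is at most $C_J\sqrt\theta$. The discrete Gronwall inequality completes the proof. Q.E.D.

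**(iii) Reaching a common target at a common time.** Start from (23), and put
$$l=\log J,\qquad\delta=(12\kappa+4)l/J,\qquad X_0=e^{-w}F_1,\qquad Y_0=\eta-X_0,$$
where $l\le w\le(12\kappa+1)l$. Take $J$ so large that $Y_0\ge F_1/J$ and $2\delta^2J\le\varepsilon$. By (22) and (23), the solution of (25) satisfies
$$\delta s-w-2l\le\log\frac{x(s)}{y(s)}\le\kappa\delta s-w+l\qquad(0\le s\le J).\tag{27}$$
In particular $x(J)\ge Jy(J)$. Also $y\ge1/2\ge z$. Thus $X(J)$ carries a fraction at least $1-2/J\ge1-\varepsilon/2$ of the mass. Its normalization is
$$\pi_J=F_1e^{\sigma Q}/m(\sigma),\qquad\sigma=(1+\delta)J,$$
which does not depend on the starting state.

We choose $w$ so that the arrival time does not depend on the starting state either. The lag
$$\sigma-t(J)=\int_0^J\frac{\delta y+(1+\delta)z}{x+y+z}\,ds$$
is continuous in $w$. The term containing $z$ in the numerator contributes at most $1$, since $x+y\ge\frac34e^s$. At $w=l$, (27) bounds the lag by
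$$1+\int_0^\infty\min(1,e^{3l-v})\,dv=3l+2\le4l.$$
At $w=(12\kappa+1)l$ we have $x\le y$ and $z\le y$ whenever $\delta s\le12l$, so the lag is at least $4l$. Choose the least $w$ for which the lag equals $4l$.

Apply Lemma 2 with $d_0=0$, together with (24) and (9). After exactly $N_2=\lfloor(\sigma-4l)/\theta\rfloor$ steps, with probability at least $\frac14e^{-6\varepsilon/\theta}$, the state has the form
$$(1-\varepsilon)\hat\mu+Z,\qquad Z\ge0,\quad\hat\mu1=1,\quad\hat\mu\ge\beta F_1,\quad\|\hat\mu-\pi_J\|_Q\le\theta^{1/3}.\tag{28}$$
Here $\hat\mu$ is the normalization of $X_{N_2}$. It dominates $\beta F_1$ because it is a mixture of $F_1$ and measures $K_k(t,\cdot)$. For the same reason $\pi_J\ge\beta F_1$.

**(iv) Growing a common component.** Two states of the form (28) are close in $\|\cdot\|_Q$, but they need not be close in total variation. In each of them put
$$X_0=(\beta/2)F_1,\qquad Y_0=(1-\varepsilon)\hat\mu-X_0.$$
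Corresponding summands have equal masses. We mark the second copy with a tilde.

Couple the copies by choosing the same summand in both. If it is $X$, use the same $(t,k)$. If it is $Y$, couple the indicators maximally and draw the IRTs from their conditional laws. Once $Z$ is chosen or the indicators differ, continue independently.

Define $P^*$ by choosing summands as in Section (ii) and also conditioning the indicators to agree. Stop changing the measure if $\|Y-\tilde Y\|_Q$ exceeds $\theta^{1/4}$. Until then the copies have identical $X$ and equal masses.

By (26), the disagreement that is conditioned away has probability at most $C\|Y-\tilde Y\|_Q$. The conditioning therefore adds at most $C\theta^{1/4}$ to each one-step entropy. It changes the mean increments by $O(\theta\|Y-\tilde Y\|_Q)$.

Compare both copies with the single solution of (25) that starts from $X_0$ and $Y(0)=(1-\varepsilon)\pi_J-X_0$. The extra drift is bounded by a multiple of $\theta$ times the sum of the two errors. The proof of Lemma 2 therefore applies to this sum, and its expected maximum up to the stopping time is $O(\theta^{1/3})$ on any fixed time interval. In particular, the $P^*$-probability of stopping tends to zero.

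For the comparison solution, (22) gives
$$y(s)\le m(\sigma+s)\le e^{\kappa\sigma}m(s),\qquad x(s)\ge(\beta/2)e^{\delta s}m(s).$$
Use a new horizon $J_1$ and the new tilt $\delta=J_1^{-2/3}$. For $J_1$ large, $X(J_1)$ carries a fraction at least $1-\varepsilon/2$ of the mass, and $2\delta^2J_1\le\varepsilon$. The total entropy is at most $4\varepsilon/\theta$ for small $\theta$. By (9), after $\lfloor t(J_1)/\theta\rfloor$ steps we have $\|\mu-\nu\|\le\varepsilon$ with probability at least $\frac14e^{-8\varepsilon/\theta}$.

**(v) Conclusion.** Sections (i) and (iii) bring each copy to the form (28) at the same nonrandom time, with probability at least $\frac18e^{-(S+10\varepsilon)/\theta}$. Couple the two paths up to that time so that these events overlap as much as possible. Both then occur with at least this probability.

Follow this by Section (iv) and then by the basic coupling. By (5), all steps after time $C_\varepsilon/\theta$ are matched with probability at least $\frac1{32}e^{-(S+20\varepsilon)/\theta}$. Lemma 1 gives $\limsup\theta\log T\le S+20\varepsilon$. Since $\varepsilon$ is arbitrary, (c) follows.

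## CHAPTER VI

### The Upper Bound when $\theta_1/\theta_0$ is Large

Assume (7), let $\kappa\to\infty$, and fix a small $\varepsilon>0$. Constants now depend only on $\alpha$ and $\beta$. Run the basic coupling for $n_0=\lceil\theta^{-1}\log(1/\varepsilon)\rceil$ steps. The initial states then have weight at most $\varepsilon$, and (8) holds. There are three kinds of schedule to consider.

**(i) $F_0u\le\varepsilon$.** Then $F_1u\le\varepsilon/\beta$. After $j$ further nonreinforcements, both reinforcement probabilities are at most $\alpha(1-\theta)^j+C\varepsilon$. Hence $n_0$ consecutive double nonreinforcements have probability at least
$$\prod_{j<n_0}\{1-\alpha(1-\theta)^j-C\varepsilon\}\ge\exp\big\{-\theta^{-1}\big(\mathrm{Li}_2(\alpha)+C\varepsilon\log(1/\varepsilon)+o(1)\big)\big\}.$$

**(ii) $F_1u\ge1/2$.** A matched reinforcement always has probability at least $\beta/4$. Since $1/\theta_1=o(1/\theta)$, a run of $\lceil\theta_1^{-1}\log(1/\varepsilon)\rceil$ of them has probability $e^{-o(1/\theta)}$.

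**(iii) $F_0u>\varepsilon$ and $F_1u<1/2$.** A double nonreinforcement always has probability at least $\beta/4$. After $\lceil\varepsilon/\theta\rceil$ of them, both states dominate $(\varepsilon/2)F_0$. During the next $\lceil1/(2\theta_1)\rceil$ steps, a matched reinforcement therefore has probability at least $\varepsilon^2/4$.

Prescribe these two runs in succession, and repeat the pair $\lceil2\log(1/\varepsilon)\rceil$ times. Each repetition multiplies $\|\mu-\nu\|$ by at most $e^{-1/2}$. The whole sequence has probability at least
$$\exp\{-\theta^{-1}(C\varepsilon\log(1/\varepsilon)+o(1))\}.$$

In each case the prescribed sequence takes at most $C_\varepsilon/\theta$ steps and leaves $\|\mu-\nu\|\le\varepsilon$. By (5) and Lemma 1,
$$\limsup\theta\log T\le\mathrm{Li}_2(\alpha)+C\varepsilon\log(1/\varepsilon).$$
Letting $\varepsilon\to0$ proves (d) and completes the proof of the theorem. Q.E.D.

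## NOTES

¹ Measures carry the usual Borel structure of weak convergence. Our couplings are built from lattice operations, conditional laws, and the least root of a continuous function. They can therefore be chosen measurably in the states.

² The theorem concerns the worst case, and an individual schedule may converge much faster. The lower bounds are proved for (3); we do not assert that they are sharp for (4) alone. When $\alpha_*\kappa=1$ and the density in (b) is unbounded, we have not determined the order of $T$.
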